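# The Key Player Problem Without Knowledge of the Load: A Sharp Critical Angle for Oscillator Networks under Slow Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The key player of an oscillator network is the node where a disturbance excites the largest response. It depends on the operating state, but Tyloo, Pagnier and Jacquod observed that a ranking computed from the unloaded network, LRank, works well up to angle differences of about $40^\circ$. We determine how far any such load-independent prediction can go in the worst case over networks with $n$ nodes. We consider the linearized angle response of lossless networks with uniform inertia and damping, in the limit of slowly decorrelating noise. One node is selected, and is then compared with the key player of every operating state whose angle differences across lines are at most $\Delta$. There is a sharp transition at
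$$\Delta_c=\arccos(17-12\sqrt2)\simeq 88.3^\circ .$$
For fixed $0<\Delta<\Delta_c$, the best possible guarantee is a factor $\Theta(\log n)$. It is achieved with one Laplacian inversion, by measuring the rows of the pseudoinverse in the weak $\ell^2$ norm. In contrast, the first node of LRank can lose a power of $n$ at every fixed $\Delta>0$. For $\Delta_c<\Delta<90^\circ$, we construct networks on which every choice of a single node loses a power of $n$. If the node may be drawn at random and its expected response is used, the optimal factor is $\Theta(\log n)$ at every fixed $0<\Delta<90^\circ$.

## I. Introduction

The lines of a transmission grid change rarely, while the power flowing through them changes all the time. An operator would therefore like to find the vulnerable nodes once, from the network alone, and to reuse the answer for all loads.

Tyloo, Pagnier and Jacquod [1] gave this idea a quantitative form. Building on Ref. [2], they expressed the response to local noise through two resistance centralities, $C_1$ for fast noise and $C_2$ for slow noise. Computed in the actual operating state, these give the rankings WLRank$_{1,2}$. Computed in the unloaded network, they give LRank$_{1,2}$. The two kinds of rankings agreed closely in simulations up to angle differences near $40^\circ$. The theory was developed further in Ref. [3]. The centrality $C_2$ is built from the biharmonic distance, whose role in consensus dynamics and graph connectivity is studied in Refs. [4,5]. None of these works gives a guarantee, uniform over operating states, for identifying the key player under slow noise.

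Loading a grid multiplies the weights of its Laplacian by bounded factors. Such changes preserve effective resistances up to constants, but they can strongly alter where a random walk goes [6]. Ding and Peres [7] exploited this to change a mixing time by a factor $\log n/\log\log n$, and Hermon and Peres [8] reached the optimal order $\log n$. These examples compare two weightings of one graph. Selecting a key player raises a different question: is there always one node that stays nearly extremal under all bounded reweightings?

Here we show that the answer depends on the permitted contrast $1/\cos\Delta$ between the factors, with a sharp threshold at $(1+\sqrt2)^4\simeq34$. Below it, a node within a logarithmic factor of the key player always exists and is easy to compute. The logarithm cannot be removed, and LRank$_2$ may be polynomially worse. Above the threshold there are networks in which every node is polynomially far from being the key player in some state. All proofs are in the Supplementary Material.

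## II. The Model and Approach

A network is a connected graph on $n\ge2$ nodes, with a coupling $b_{ij}=b_{ji}>0$ on each line. The dynamics is
$$m\ddot\theta_i+d\dot\theta_i=P_i-\sum_j b_{ij}\sin(\theta_i-\theta_j).\tag{1}$$
Fix $0<\Delta<90^\circ$. A *state* is an angle vector $\theta$ whose differences across lines are at most $\Delta$ in absolute value. Every state is a stable fixed point of Eq. (1) for suitable injections $P_i$, and we place no other restriction on the injections.

The linearization at $\theta$ involves the Laplacian $\mathbb L_\theta$ with weights $b_{ij}\cos(\theta_i-\theta_j)$. The unloaded network has Laplacian $\mathbb L_0$. Writing $c=\cos\Delta$, the pseudoinverses obey
$$\mathbb L_0^\dagger\preceq\mathbb L_\theta^\dagger\preceq c^{-1}\mathbb L_0^\dagger .\tag{2}$$

Apply Ornstein–Uhlenbeck noise of variance $\delta P_0^2$ and correlation time $\tau_0$ at node $k$. The performance measure $\mathcal P_1$ is the time-averaged squared norm of the resulting angle deviations, after their network mean is removed. For the linearized dynamics, Ref. [1] shows that $\mathcal P_1$ is proportional to $(\mathbb L_\theta^\dagger)_{kk}$ as $\tau_0\to0$. By Eq. (2), the first node of LRank$_1$ is then always within a factor $1/c$ of the key player.

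We study the opposite limit $\tau_0\to\infty$, where [1]
$$\mathcal P_1/\delta P_0^2\;\longrightarrow\;V_\theta(k):=\|\mathbb L_\theta^\dagger e_k\|^2 .\tag{3}$$
Here $e_k$ is a coordinate vector and the norm is Euclidean. The vulnerability $V_\theta(k)$ differs from $C_2^{-1}(k)$ by a constant independent of $k$. Thus WLRank$_2$ sorts the nodes by decreasing $V_\theta$, and LRank$_2$ by decreasing $V_0$. Matrix inequalities cannot be squared, so Eq. (2) does not compare these two quantities.

Let $V_\theta^*=\max_jV_\theta(j)$. We define the *regret* of a node, and the best guarantee available at size $n$, by
$$\rho(k)=\sup_{\text{states }\theta}\frac{V_\theta^*}{V_\theta(k)},\qquad
\mathcal R(n,\Delta)=\sup_{n\text{-node networks}}\ \min_k\rho(k).\tag{4}$$
A lower bound on $\mathcal R$ applies to every rule that selects a node from the network and $\Delta$, whatever its running time.

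## III. Weak Norms and a Load-Independent Key Player

We replace the Euclidean norm in Eq. (3) by the weak $\ell^2$ (Marcinkiewicz) norm, and set
$$W_\theta(k)=\max_{S\ne\emptyset}\ \frac1{|S|}\Big(\sum_{j\in S}(\mathbb L_\theta^\dagger)_{kj}\Big)^2,\tag{5}$$
where $S$ runs over sets of nodes. Let $k_*$ be any maximizer of $W_0$, and let $S_*$ be an optimal set for it.

An optimal set consists of the largest or the smallest entries of a row. Once $\mathbb L_0^\dagger$ is known, sorting its rows gives $k_*$ and $S_*$ in $O(n^2\log n)$ operations. The value of $\Delta$ is not needed.

Define
$$s=\sqrt{c},\qquad \kappa=\frac{(1-s)^2}{4s}.\tag{6}$$
Then $\kappa<1$ exactly when $s>3-2\sqrt2$, that is, when $\Delta<\Delta_c$.

**Theorem 1.** *The following hold on every network.*

*(a) If $\Delta<\Delta_c$, then $\rho(k_*)\le K\ln n$, where $K$ depends only on $\Delta$. If $\Delta\ge\Delta_c$ and $\eta>\kappa-1$, then $\rho(k_*)\le Kn^{\eta}\ln n$, where $K$ depends only on $\Delta$ and $\eta$.*

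*(b) For every $\Delta<90^\circ$ and every state $\theta$,*
$$V_\theta^*\le\frac{32+8\ln n}{\cos^2\Delta}\cdot\frac1{|S_*|}\sum_{k\in S_*}V_\theta(k).$$

Part (b) follows from Eq. (2) and a truncation argument. Part (a) is a statement about one fixed node and needs more. We use the fact that $k_*$ is an extremum of the potential $\mathbb L_0^\dagger\mathbf 1_{S_*}$, whose source is bounded. We then combine this unloaded potential with the loaded response to a disturbance at $k_*$ in a single integral inequality. The number $\kappa$ comes from the discriminant of its integrand.

## IV. Limits to the Ranking of Local Vulnerabilities

**Theorem 2.** *For each $0<\Delta<90^\circ$ there are $\gamma>0$ and $n_0$ such that the following hold for all $n\ge n_0$.*

*(a) For each integer $1\le n_s\le n/n_0$ there is an $n$-node network on which every list of $n_s$ nodes admits a state with*
$$V_\theta^*\ge\gamma\ln(n/n_s)\max_{k\text{ in the list}}V_\theta(k).$$
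*There is also an $n$-node network on which every probability distribution for $k$ admits a state with $V_\theta^*\ge\gamma\ln n\cdot\mathbb E\,V_\theta(k)$.*

*(b) There is an $n$-node network on which every node ranked first by LRank$_2$ has regret at least $n^\gamma$.*

*(c) If $\Delta>\Delta_c$, there is an $n$-node network on which every node has regret at least $n^\gamma$.*

For fixed $\Delta$ and $n\to\infty$, the two theorems give
$$
\begin{aligned}
&\mathcal R(n,\Delta)=\Theta(\log n), && 0<\Delta<\Delta_c,\\
&\mathcal R(n,\Delta)=n^{o(1)}, && \Delta=\Delta_c,\\
&n^{\gamma}\le\mathcal R(n,\Delta)\le n^{\kappa-1+o(1)}, && \Delta_c<\Delta<90^\circ .
\end{aligned}\tag{7}
$$
Theorem 2(a) also shows that a fixed list needs $\Omega(n)$ nodes to guarantee a constant factor on all networks. Together with Theorem 1(b), it shows that drawing a uniformly random node of $S_*$ is an optimal randomized rule, up to a constant depending on $\Delta$.

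The construction for Theorem 2(c) has a physical interpretation, which the proof does not rely on. The response to a disturbance is described by a random walk started at the disturbed node. In our network this walk starts with low entropy, and must climb a barrier to escape from a weakly connected region. The load couples the growth of entropy to the climb, with degree of coupling $q=(1-c)/(1+c)$. The largest efficiency of such a linear converter is given by the formula of Kedem and Caplan [9],
$$\frac{1-\sqrt{1-q^2}}{1+\sqrt{1-q^2}}=\Big(\frac{1-s}{1+s}\Big)^2=\frac{\kappa}{1+\kappa}.$$
Because the response is measured in $\ell^2$, the construction needs an efficiency above $1/2$. This is the condition $\kappa>1$.

## V. Conclusion

Under slow noise, one Laplacian inversion identifies a node within a logarithmic factor of the key player, simultaneously for all states, for any fixed angle limit below $\Delta_c$. In the worst case over networks, no deterministic choice of a node improves the order of this factor or the critical angle.

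These results do not conflict with the simulations of Ref. [1]. Our examples have nodes of large degree, and our exponents $\gamma$ are small. The constant in Theorem 1(a) is not optimized, and the guarantee concerns the first node of the new ranking only. We have not determined the exact order of $\mathcal R$ at $\Delta_c$, or its exact exponent above $\Delta_c$.

---

# Supplementary Material

We write $\bar f$ for the average of $f$ over the nodes, and $x_\pm=\max(\pm x,0)$. The positive constants $K$ and $\gamma$ may change from line to line. They depend only on $\Delta$, and on $\eta$ where it appears.

## S1. Calculation of the Upper Bounds

### The largest vulnerability

Put
$$W_\theta^*=\max_kW_\theta(k),\qquad \Phi_\theta=\max_{S\neq\emptyset}|S|^{-3}\langle\mathbf 1_S,\mathbb L_\theta^\dagger\mathbf 1_S\rangle^2 .$$
The following lemma uses truncation, as is standard for capacitary inequalities [10].

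**Lemma 1.** *In every state:*

*(i) $V_\theta(k)\le(2+\tfrac12\ln n)\,W_\theta(k)$ for all $k$.*

*(ii) If $S$ is optimal for $k$ in Eq. (5), then $|S|^{-3}\langle\mathbf 1_S,\mathbb L_\theta^\dagger\mathbf 1_S\rangle^2\ge W_\theta(k)/4$.*

*(iii) $\Phi_\theta\le W_\theta^*\le4\Phi_\theta$.*

*Proof.* Drop the index $\theta$, and let $g=\mathbb L^\dagger e_k$ and $W=W(k)$.

(i) Let $a_1\ge a_2\ge\cdots$ be the positive entries of $g$. Since $a_1+\dots+a_j\le\sqrt{Wj}$, summation by parts gives
$$\sum_j a_j^2\le\sqrt W\sum_j a_j(\sqrt j-\sqrt{j-1}).$$
For $j\ge2$ we have $(\sqrt j-\sqrt{j-1})^2\le\int_{j-1}^j dx/(4x)$. The Cauchy–Schwarz inequality therefore yields $\sum_j a_j^2\le W(1+\frac14\ln n)$. The negative entries obey the same bound.

(ii) Let $M=|S|$ and $T=|\langle\mathbf 1_S,g\rangle|$, so that $W=T^2/M$. The complement of $S$ gives the same $T$, because $\bar g=0$. Hence $M\le n/2$.

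Set $\psi=(g-T/M)_+$. If its support has $j$ nodes, then
$$\sum_i\psi_i\le T\sqrt{j/M}-Tj/M\le T/4 .$$
The function $\phi=g-\psi+\bar\psi=\min(g,T/M)+\bar\psi$ has mean zero and satisfies $|\langle\mathbf 1_S,\phi\rangle|\ge3T/4$. It is a nondecreasing 1-Lipschitz function of $g$, so
$$\langle\phi,\mathbb L\phi\rangle\le\langle\phi,\mathbb Lg\rangle=\phi_k\le\frac TM+\frac T{4n}\le\frac{9T}{8M}.$$
Now $\langle\mathbf 1_S,\phi\rangle^2\le\langle\mathbf 1_S,\mathbb L^\dagger\mathbf 1_S\rangle\langle\phi,\mathbb L\phi\rangle$ gives $\langle\mathbf 1_S,\mathbb L^\dagger\mathbf 1_S\rangle\ge MT/2$, which is (ii).

(iii) Each entry of $\mathbb L^\dagger\mathbf 1_S$ is at most $\sqrt{|S|W^*}$, which gives the first inequality. The second follows from (ii). ∎

Equation (2) implies $\Phi_\theta\le c^{-2}\Phi_0$. With Lemma 1, we obtain for every state
$$V_\theta^*\le c^{-2}(8+2\ln n)\,W_0^* .\tag{S1}$$

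*Proof of Theorem 1(b).* Let $M=|S_*|$. Convexity, the Cauchy–Schwarz inequality, Eq. (2) and Lemma 1(ii) give
$$\frac1M\sum_{k\in S_*}V_\theta(k)\ge\frac{\|\mathbb L_\theta^\dagger\mathbf 1_{S_*}\|^2}{M^2}\ge\frac{\langle\mathbf 1_{S_*},\mathbb L_\theta^\dagger\mathbf 1_{S_*}\rangle^2}{M^3}\ge\frac{W_0^*}4 .$$
Combine this with Eq. (S1). ∎

### The vulnerability of the selected node

**Lemma 2.** *Let $\eta>\kappa-1$ and $\eta\ne0$. Let $S$ be a set of $M\ge1$ nodes, let $u=\mathbb L_0^\dagger\mathbf 1_S$, and suppose that $|u|$ attains its maximum $T$ at node $k$. Then in every state*
$$V_\theta(k)\ge\frac{T^2}{K\,M^{1+\eta_+}} .$$

*Proof.* We may assume $T>0$. Note that $1+\eta>\kappa>0$.

*Step 1: two potentials.* The function $h=|u-u_k|$ equals $T-u$ or $T+u$. Therefore
$$h_k=0,\qquad0\le h\le2T,\qquad\bar h=T .$$
Moreover $\mathbb L_0h=\pm(\mathbf 1_S-(M/n)\mathbf 1)$. With either sign, $f=(\mathbb L_0h)_-$ satisfies $0\le f\le1$ and $\sum_i f_i\le M$.

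The Laplacian $\mathbb L_\theta/s$ has weights $\omega_eb_e$ with $s\le\omega_e\le1/s$. Put
$$g=s\,\mathbb L_\theta^\dagger e_k,\qquad v=\|g\|^2=cV_\theta(k)>0,\qquad\delta=\sqrt{v/M}.$$

Identify each line with $[0,1]$ and extend $g$ and $h$ linearly along it. A prime denotes the derivative along a line, and $\int$ stands for $\sum_eb_e\int_0^1$. The quantities $\omega$, $g'$ and $h'$ are constant on each line. Hence every continuous, piecewise smooth $\phi$ satisfies
$$\int\omega\,\phi'g'=\phi_k-\bar\phi,\qquad\int\phi'h'=\langle\phi,\mathbb L_0h\rangle .\tag{S2}$$
The right-hand sides involve only values at nodes.

*Step 2: test functions.* For a constant $0<\epsilon\le s/4$ chosen below, set
$$\hat g=\max(g,\delta),\qquad Y=v+\hat gh,\qquad F=(Y\hat g^{\,\eta})^\epsilon,\qquad H=\epsilon\,\hat g^2F/Y,$$
and let $D=\omega F'g'-H'h'$. By Eq. (S2),
$$\bar F\le F_k+\langle H,f\rangle-\int D .\tag{S3}$$
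Since $\delta\le\hat g\le\sqrt v=\delta\sqrt M$, we have $\hat g^{\,\epsilon\eta}\le\Gamma:=\delta^{\epsilon\eta}M^{\epsilon\eta_+/2}$. We compare each term of Eq. (S3) with
$$B_0=\Gamma v^\epsilon,\qquad B_1=\delta^{\epsilon\eta}(2\delta T)^\epsilon .$$

First, $F\ge\delta^{\epsilon(1+\eta)}h^\epsilon\ge B_1h/(2T)$. Second, $h_k=0$. Third, $Y\ge v$ implies $H\le\epsilon B_0(g^2+\delta^2)/v$. These three facts give
$$\bar F\ge B_1/2,\qquad F_k\le B_0,\qquad\langle H,f\rangle\le2\epsilon B_0 .\tag{S4}$$

*Step 3: the region $g>\delta$.* Put $x=g'/g$, $y=gh'/Y$ and $\zeta=gh/Y\in[0,1)$. Then
$$\frac{Y'}Y=\zeta x+y,\qquad\frac{F'}F=\epsilon[(\zeta+\eta)x+y],\qquad\frac{H'}H=2x+\frac{F'}F-\frac{Y'}Y,$$
and so
$$D=\epsilon gF\Big\{\omega(\zeta+\eta)x^2+\big[\omega-2+\zeta-\epsilon(\zeta+\eta)\big]xy+(1-\epsilon)y^2\Big\}.\tag{S5}$$
At $\zeta=1$ and $\epsilon=0$, the form in braces is
$$\omega(1+\eta)x^2+(\omega-1)xy+y^2 .$$
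It is positive definite for all $\omega\in[s,1/s]$, because $(\omega-1)^2/(4\omega)\le\kappa<1+\eta$. By compactness we can fix $\epsilon$, depending only on $s$ and $\eta$, so that the form in Eq. (S5) is nonnegative whenever $\zeta\ge1-\epsilon$.

If $\zeta<1-\epsilon$, then $Y=v/(1-\zeta)<v/\epsilon$. Completing the square in $y$ bounds the form below by $-Kx^2$. In both cases, therefore,
$$D\ge-Kv^\epsilon\,\omega\,g^{\epsilon\eta-1}g'^2 .$$
Applying Eq. (S2) to $\phi=\hat g^{\,\epsilon\eta}/(\epsilon\eta)$ shows that $\int_{g>\delta}\omega g^{\epsilon\eta-1}g'^2\le\Gamma/(\epsilon|\eta|)$. Hence
$$-\int_{g>\delta}D\le KB_0 .\tag{S6}$$

*Step 4: the region $g\le\delta$.* Here $\hat g'=0$ almost everywhere, and $F\le B_0+B_1$. With $x=g'/\delta$ and $y=\delta h'/Y$,
$$D=\epsilon\delta F\{\omega xy+(1-\epsilon)y^2\}\ge-\frac{\epsilon}{2s\delta}(B_0+B_1)\,\omega g'^2 .$$
Applying Eq. (S2) to $\phi=\min(g,\delta)$ gives
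$$\int_{g\le\delta}\omega g'^2\le\delta+\overline{|g|}\le\delta+\sqrt{v/n}\le2\delta .$$
Since $\epsilon\le s/4$, it follows that
$$-\int_{g\le\delta}D\le\tfrac14(B_0+B_1).\tag{S7}$$

*Step 5: conclusion.* Inserting Eqs. (S4), (S6) and (S7) in Eq. (S3) gives $B_1\le KB_0$. This means $\delta T\le KvM^{\eta_+/2}$. Square this inequality, and use $\delta^2=v/M$ and $v=cV_\theta(k)$. ∎

*Proof of Theorem 1(a).* The pair $(k_*,S_*)$ maximizes the expression in Eq. (5) jointly. Hence $|\mathbb L_0^\dagger\mathbf 1_{S_*}|$ is largest at $k_*$, and Lemma 2 gives $V_\theta(k_*)\ge W_0^*/(Kn^{\eta_+})$. Combine this with Eq. (S1). When $\Delta<\Delta_c$, take $\eta=(\kappa-1)/2<0$. ∎

## S2. From Grounded Graphs to Oscillator Networks

A *skeleton* is a finite connected multigraph with a root $o$, edge conductances $\beta_e\ge1$, and real vertex masses $\mu_x\ge0$ with $\mu_o=0$. Its *size* is the number of vertices, plus the number of edges, plus the total mass. A *loading* assigns a factor $w_e\in\{c,1\}$ to each edge.

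Take the Laplacian with weights $w_e\beta_e$, delete the row and column of $o$, and invert. Call the result $G_w$, extended by zero at $o$. Define
$$U_w(x)=\Big(\sum_y\mu_yG_w(x,y)^2\Big)^{1/2}.$$

We use the random walk that selects edges in proportion to $w_e\beta_e$ and stops at $o$. For $y\ne o$, the entry $G_w(x,y)$ is the expected number of visits to $y$ from $x$, divided by the weighted degree of $y$. It also equals $G_w(y,y)$ times the probability of reaching $y$ from $x$. The diagonal entry $G_w(y,y)$ is the effective resistance between $y$ and $o$ [11].

**Lemma 3.** *Let a skeleton have size at most $Z$, where $Z\ge100/c^2$, and let $n\ge rZ^{18}$. There is an $n$-node network whose nodes are the vertices of $r$ copies of the skeleton sharing their root, the midpoints of their edges, and leaves attached to their vertices. For any choice of a loading $w$ on each copy, there is a state $\theta$ such that*

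- *$\big|Z^{-3}\sqrt{V_\theta(k)}-U_w(x)\big|\le1/Z$ if $k$ is the vertex $x$ or a leaf attached to it;*
- *$Z^{-3}\sqrt{V_\theta(k)}\le\frac12[U_w(x)+U_w(y)]+1/Z$ if $k$ is the midpoint of an edge $xy$.*

*If $w\equiv1$ on all copies, this state is $\theta=0$.*

*Proof.* Replace each edge by two lines in series, each of coupling $2\beta_e$. Attach $\lceil Z^6\mu_x\rceil$ leaves to each vertex $x$. Each copy now has at most $2Z^7$ nodes. Attach further leaves to $o$ until there are $n$ nodes. All leaves have coupling 1.

Set $\theta=\Delta$ at the midpoints of edges with $w_e=c$, and $\theta=0$ elsewhere. The two halves of edge $e$ then have series conductance $w_e\beta_e$.

Let $\mathsf G$ be the inverse of $\mathbb L_\theta$ grounded at $o$. For a vertex $x$, the vector $\mathsf Ge_x$ agrees with $G_w(x,\cdot)$ on the vertices of its copy and vanishes outside that copy. It takes the average value at each midpoint and the parent's value at each leaf. Its entries lie in $[0,Z/c]$. Hence
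$$0\le\|\mathsf Ge_x\|-Z^3U_w(x)\le\sqrt{2Z}\,Z/c .$$
For a leaf $k$ at $x$ we have $\mathsf Ge_k=\mathsf Ge_x+e_k$. For the midpoint $k$ of $e=xy$ we have
$$\mathsf Ge_k=\tfrac12(\mathsf Ge_x+\mathsf Ge_y)+e_k/(4w_e\beta_e).$$
In particular, all entries of $\mathsf G$ lie in $[0,Z^2/2]$, and all row sums are at most $Z^9$.

Let $\Pi$ be the orthogonal projection onto vectors of mean zero. Then $\mathbb L_\theta^\dagger=\Pi\mathsf G\Pi$, so
$$\|\mathbb L_\theta^\dagger e_k-\mathsf Ge_k\|\le\|(I-\Pi)\mathsf Ge_k\|+\|\mathsf G\mathbf 1\|/n\le2Z^9/\sqrt n\le2 .$$
The errors add up to at most $\sqrt{2Z}\,Z/c+1/c+2\le Z^2$. ∎

Each skeleton below depends on a large integer $N$ and has size at most $e^{K_0N}$, for a constant $K_0\ge1$. Given $n$ and $r$, we take
$$Z=(n/r)^{1/18},\qquad N=\lfloor K_0^{-1}\ln Z\rfloor .$$
Thus $N$ is of order $\ln(n/r)$, and the errors in Lemma 3 are at most $e^{-N}$.

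We also use the maximal Azuma inequality. If a martingale starts at zero and has increments bounded by $b$, it reaches the level $a>0$ within $J$ steps with probability at most $\exp(-a^2/2Jb^2)$.

## S3. Network Models

### A. A strip: proof of Theorem 2(a)

This example and the next use the idea of Refs. [6,7]: a bounded change of weights steers a walk toward or away from decorated vertices.

Take vertices $(i,x)$ with integers $0\le i\le N$ and $|x|\le X$. Join $(i,x)$ to $(i+1,x\pm1)$, whenever these vertices exist, with conductance $3^i$. A vertex is *interior* if $i<N$ and $|x|<X$.

Call an edge *outward* if $|x|$ increases with $i$ along it, and *inward* otherwise. The loading "out" has $w=1$ on outward edges and $w=c$ on inward edges. The loading "in" does the reverse.

Recall that $q=(1-c)/(1+c)$. At an interior vertex with $x\ne0$, the expected increment of $|x|$ under "out" is $q$ if $i=0$, and $q(3-1)/(3+1)=q/2$ otherwise. Under "in" these signs are reversed. At $x=0$ the increment is always 1.

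Now take $X=N$ and merge all non-interior vertices into the root, discarding loops. Put mass $9^i$ at $(i,0)$ for $0\le i<N$, and no mass elsewhere. For a given starting vertex, let $\nu_i$ be the expected number of visits to $(i,0)$. The weighted degree of $(i,0)$ lies between $2c\,3^i$ and $3^{i+1}$, so
$$\|\nu\|/3\le U_w\le\|\nu\|/(2c).$$

Under "out", comparison with a biased walk shows that the probability of returning to the axis $x=0$ is at most $(2-q)/(2+q)$. Thus $\sum_i\nu_i\le2/q$, and
$$U_{\rm out}\le1/(cq)\quad\text{at every vertex}.\tag{S8}$$

Under "in", start at $(0,0)$. The walk is at interior vertices at times $0,\dots,N-1$. Let $\nu_*$ be the expected number of these times spent on the axis. Then
$$0\le\mathbb E|x_N|\le\nu_*-\tfrac q2(N-\nu_*).$$
Hence $\sum_i\nu_i\ge\nu_*\ge qN/3$, and the Cauchy–Schwarz inequality gives
$$U_{\rm in}(0,0)\ge q\sqrt N/9 .\tag{S9}$$

Apply Lemma 3 with $r=n_s+1$. We regard the root and its leaves as belonging to no copy. Some copy contains no listed node. Load that copy "in" and all others "out". By Eqs. (S8) and (S9), every node outside that copy has $V_\theta(k)\le KV_\theta^*/N$. This proves the first claim.

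For the second claim take $r=\lceil\sqrt n\,\rceil$. Load "in" a copy of probability at most $1/r$, and all others "out". Then $\mathbb EV_\theta(k)\le(1/r+K/N)V_\theta^*$. ∎

### B. A narrow strip: proof of Theorem 2(b)

Use the same strip with $X=\lceil qN/4\rceil$. Merge the vertices with $|x|=X$ into the root, and the remaining vertices with $i=N$ into one vertex $j$. Join $j$ to the root by an extra edge, whose conductance is twice the total conductance of its other edges. This edge always has $w=1$.

Let $z=(0,0)$ and $p=3e^{-q^2N/128}$. Let $\pi_w(y)$ be the probability of reaching $j$ from $y$. The subscript 1 refers to the loading $w\equiv1$. We claim that
$$\pi_1(z)\ge1-p,\qquad\pi_{\rm out}(z)\le p .\tag{S10}$$

Without load, and until the walk leaves the interior, $x$ is a martingale and $i$ has drift at least $1/2$. By Azuma's inequality, the walk leaves through $|x|=X$ within $4N$ steps with probability at most $2e^{-X^2/8N}$. It stays in the interior for $4N$ steps with probability at most $e^{-N/32}$. This proves the first bound.

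Under "out", reaching $j$ requires staying in the interior before time $N$ and having $|x_N|<qN/4$. The drift of $|x|$ is at least $q/2$, so this has probability at most $e^{-q^2N/128}$. This proves the second bound.

Put masses
$$\mu_j=G_1(j,j)^{-2},\qquad\mu_z=4p\,G_1(z,z)^{-2},$$
and no mass elsewhere. Both are at most $e^{KN}$, because $G_1(y,y)^{-1}$ is at most the weighted degree of $y$. Then
$$U_1(y)^2=\pi_1(y)^2+4p\,\Pr\nolimits_y(\text{reach }z)^2 .$$

The function $3^{-i}$, set to zero at the root, is superharmonic for the unloaded walk at all non-root vertices with $i\ge1$, including $j$. From these vertices the walk reaches level 0 with probability at most $1/3$. A walk at level 0 must first step to level 1 or to the root. Hence $\Pr_y(\text{reach }z)\le1/3$ for all $y\ne z$, and
$$U_1(z)^2\ge1+2p,\qquad U_1(y)^2\le1+4p/9\quad(y\ne z).$$

For large $N$, the value $U_1(z)$ therefore exceeds all others by at least $p/2$. Apply Lemma 3 with $r=1$. Since $e^{-N}<p/8$, every maximizer of $V_0$ is $z$ or a leaf attached to $z$.

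Loading multiplies each diagonal entry of $G$ by a factor in $[1,1/c]$. With Eq. (S10), this gives
$$U_{\rm out}(j)\ge1,\qquad U_{\rm out}(z)^2\le(p^2+4p)/c^2 .$$
By Lemma 3, every maximizer of $V_0$ has regret at least $1/(Kp)\ge n^\gamma$. ∎

### C. Layered hypercubes: proof of Theorem 2(c)

Put $t=(1-s)/(1+s)$, so that $q=2t/(1+t^2)$. The assumption $\Delta>\Delta_c$ is equivalent to $t^2>1/2$. Let
$$I(\xi)=\tfrac{1+\xi}2\ln(1+\xi)+\tfrac{1-\xi}2\ln(1-\xi)=\tfrac12\xi^2+O(\xi^4).$$
Because $t^2>1/2$, we can fix $0<\xi_0<1/2$ and $\lambda_0>0$ with
$$\sqrt{I(\xi_0)}<\lambda_0<t\,\xi_0 .\tag{S11}$$
This is the only use of the assumption on $\Delta$.

**A partition of the cube.** We use the classical greedy construction of linear covering codes [12]. Regard $\{\pm1\}^N$ as a group under coordinatewise multiplication. By Stirling's formula, the set $B=\{x:\sum_ix_i\ge\xi_0N\}$ has density $\varrho=e^{-NI(\xi_0)+o(N)}$.

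Suppose that $A$ is a subgroup and that the complement of $AB$ has density $\varphi$. After a uniformly random generator is adjoined to $A$, the expected density of the complement is $\varphi^2$. Starting from the trivial subgroup, we can thus reach density at most $(1-\varrho)^{2^j}$ with $j$ generators. This is below $2^{-N}$ once $2^j\ge N/\varrho$. We obtain a subgroup $A$ with $AB=\{\pm1\}^N$ and
$$Q:=|A|\le2N/\varrho=e^{NI(\xi_0)+o(N)} .$$

Choose in $B$ one representative of each coset of $A$, and let $B'$ be the set of representatives. The *cells* $aB'$, $a\in A$, partition the cube. Each has $2^N/Q$ points, and $\langle a,x\rangle\ge\xi_0N$ for every $x\in aB'$.

**The skeleton.** Let $\Lambda=\lfloor\lambda_0N/2\rfloor$. Take vertices $(\ell,x)$ with $0\le\ell\le\Lambda$ and $x\in\{\pm1\}^N$. Join $(\ell,x)$ to $(\ell-1,x')$ whenever $x$ and $x'$ differ in exactly one coordinate. This edge has conductance $\beta_\ell$, where
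$$\beta_1=1,\qquad\frac{\beta_{\ell+1}}{\beta_\ell}=\frac{1+2\ell/N}{1-2\ell/N}\ge e^{4\ell/N}.$$
Merge level 0 into the root. We have $\beta_\Lambda\ge e^{\lambda_0^2N/2-O(1)}$, so the first inequality in Eq. (S11) gives
$$\varepsilon:=\big(\sqrt Q/\beta_\Lambda\big)^{1/2}\le e^{-\gamma N}.$$

For each $a\in A$ add a vertex, the *hub* $a$. Join it to each $(\Lambda,x)$ with $x\in aB'$ by an edge of conductance
$$\beta_*=\varepsilon\beta_\Lambda=\sqrt Q/\varepsilon\ge1 .$$
Each hub has mass $\mu=(N2^N)^2/Q$, and all other masses vanish.

**Some hub is always vulnerable.** Fix any loading, and let $U_w^*$ be the maximum of $U_w$ over the hubs. The indicator of the non-root vertices has Dirichlet energy at most $N2^N$, and its inner product with the indicator $\mathbf 1_A$ of the hubs is $Q$. The Cauchy–Schwarz inequality gives $\langle\mathbf 1_A,G_w\mathbf 1_A\rangle\ge Q^2/(N2^N)$.

Some hub $a$ therefore has $\sum_{a'\in A}G_w(a,a')\ge Q/(N2^N)$. It follows that
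$$U_w^*\ge\sqrt{\mu/Q}\;\frac{Q}{N2^N}=1 .\tag{S12}$$

**A loading for each center.** Given a center $z\in\{\pm1\}^N$, assign to $(\ell,x)$ the coordinates
$$\xi=\langle z,x\rangle/N,\qquad\lambda=2\ell/N .$$
Along an edge between levels, taken before level 0 is merged, these change by $2\sigma/N$ and $2\sigma'/N$, with $\sigma,\sigma'=\pm1$. Set $w=1$ if $\sigma=\sigma'$, and $w=c$ otherwise. Thus $w$ is proportional to $1+q\sigma\sigma'$. Hub edges have $w=1$.

*Claim.* From any vertex $(\ell,x)$ with $\xi\ge\xi_0$, the walk reaches a hub before the root with probability at most $e^{-\gamma N}$.

To prove the claim, first delete the hubs. At levels $0<\ell<\Lambda$, a step of type $(\sigma,\sigma')$ has probability
$$\frac{(1-\sigma\xi)(1+\sigma'\lambda)(1+q\sigma\sigma')}{4(1-q\xi\lambda)} .$$
Consequently
$$\mathbb E\sigma=\frac{q\lambda-\xi}{1-q\xi\lambda},\qquad\mathbb E\sigma'=\frac{\lambda-q\xi}{1-q\xi\lambda}.$$
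Let $\chi=t\xi-\lambda$. Since $q-t=t(1-qt)$, its expected increment is exactly
$$\frac2N\,\frac{1-qt}{1-q\xi\lambda}\;\chi .\tag{S13}$$
At level $\Lambda$ the walk must descend, and $\chi$ increases by at least $2(1-t)/N$.

By the second inequality in Eq. (S11), the walk starts with $\chi\ge\chi_0:=t\xi_0-\lambda_0>0$. As long as $\chi\ge\chi_0/2$ and the root has not been reached, the drift of $\chi$ is at least $\alpha/N$, for a constant $\alpha>0$.

Let $J=\lceil2N/\alpha\rceil$. The martingale part of $\chi$ has increments bounded by $8/N$. By Azuma's inequality, it stays above $-\chi_0/2$ for $J$ steps, except with probability $e^{-\gamma N}$. On this event, induction gives $\chi\ge\chi_0/2+\alpha i/N$ after $i\le J$ steps, unless the root has been reached. Since $\chi\le1$ always, the root is reached within $J$ steps.

Now restore the hubs. The two walks can be coupled until the first use of a hub edge. At each step such an edge is used with probability at most $\beta_*/(cN\beta_\Lambda)\le\varepsilon/c$. The additional failure probability is at most $J\varepsilon/c$, which proves the claim.

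**Every node fails in some state.** All mass sits on the hubs. Stop the walk at its first hub and use the triangle inequality. The claim then gives
$$U_w(\ell,x)\le e^{-\gamma N}U_w^*\qquad\text{whenever }\xi\ge\xi_0 .\tag{S14}$$

If the center is a point $a\in A$, then Eq. (S14) applies to all neighbors of the hub $a$. That hub has weighted degree $2^N\beta_*/Q$. Conditioning on the first step gives
$$U_w(a)\le\frac{\sqrt\mu\,Q}{2^N\beta_*}+e^{-\gamma N}U_w^*=N\varepsilon+e^{-\gamma N}U_w^* .$$
By Eq. (S12), this is also at most $e^{-\gamma N}U_w^*$ after decreasing $\gamma$.

Each edge therefore has a loading in which both of its ends satisfy $U_w\le e^{-\gamma N}U_w^*$. For an edge at hub $a$, take the center $a$. For an edge from $(\ell,x)$ to $(\ell-1,x')$, take the center $x$, so that both ends have $\xi\ge1-2/N\ge\xi_0$. At the root, $U_w=0$ for every loading.

Apply Lemma 3 with $r=1$. Every node $k$ is an end of a skeleton edge, a leaf attached to such an end, or a midpoint. Using the loading for that edge and Eq. (S12), we obtain
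$$\rho(k)\ge\Big(\frac{1-e^{-N}}{e^{-\gamma N}+e^{-N}}\Big)^2 .$$
Since $N$ is of order $\ln n$, this is at least a fixed positive power of $n$. ∎
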